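# Termination of bi-objective Benders decomposition with saddle cuts is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the saddle-cut algorithms of Dowson, Morton, and Downward for bi-objective linear and multistage stochastic linear programs. We show that, in exact arithmetic, it is undecidable whether their Benders algorithm terminates. This holds for two-stage problems with fixed constraints and fixed valid algorithm parameters, and for every solver that their assumptions allow. Consequently, no computable function bounds the number of iterations on the instances where the algorithm does terminate. We also give a four-variable problem and an admissible tie-breaking rule for which their two sampling algorithms never converge. These results contradict the finite convergence theorems stated for the three algorithms. A change to the cut generation restores finite convergence.

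**Keywords** bi-objective · Benders decomposition · stochastic dual dynamic programming · undecidability

## 1 Introduction

Decomposition is a standard way to solve large linear programs, and it has recently been extended to programs with two objectives [7, 15]. The basic two-stage model is:

$$
\begin{aligned}
\min_{x,y}\quad & \left(c_1^\top x+d_1^\top y,\; c_2^\top x+d_2^\top y\right)\\
\text{s.t.}\quad & x\in X,\quad Tx+Wy=g,\quad y\ge 0,
\end{aligned}\tag{1}
$$

where $X$ is a nonempty polytope. Let $V_1(\lambda)$ be the optimal value when the objectives receive weights $\lambda$ and $1-\lambda$. This function is concave and piecewise-linear on $[0,1]$, and its pieces correspond to the extreme points of the Pareto frontier [8].

Dowson, Morton, and Downward [7] compute $V_1$ by alternating between two methods. Benders decomposition [3] adds cuts at the current weight, and the bi-objective simplex method moves the weight from 1 towards 0. The cuts are *saddle cuts* [6], which are valid at every weight. Their Algorithm 2 takes the shorter of the steps proposed by the master and the subproblem, and Algorithm 2a chooses a step at random. Algorithm 3 extends the idea to stochastic dual dynamic programming [13]. Theorems 2, 3, and 4 of [7] state that these algorithms converge finitely, almost surely in the last two cases. (We use the numbering of the preprint.)

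Each of the two ingredients has an iteration bound that depends only on the dimensions of the problem. It is therefore natural to ask whether finite convergence of the combination can be sharpened to an iteration bound. For Algorithm 2 we show that it cannot. The algorithm need not converge, and no computable bound holds even if we keep only the instances on which it does.

The closest work on the algorithmic side is that of Raith et al. [15], who develop a different bi-objective Benders algorithm and prove that finitely many weighted cuts describe the frontier. An et al. [2] store subproblem bases in order to obtain cuts at other weights. Our negative results do not concern these two methods. We know of no earlier counterexample to the theorems of [7].

Linear programming algorithms are known to be capable of more computation than their task requires. Questions about the path of the simplex method can be NP-hard [5] or PSPACE-complete [1, 9]. They remain decidable because the path runs through a finite set of bases. Iterated piecewise-affine maps, in contrast, have undecidable reachability problems [10, 12]; see [16] for the special case of Bellman operators. We borrow the encoding of machines by piecewise-affine maps from this literature, and the idea of recording a computation's history from Bennett [4]. The main new step is to make the weights of a decomposition algorithm carry the computation.

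This paper makes three contributions:

- i) a family of problems (1) of fixed size, with fixed valid parameters, on which termination of Algorithm 2 is undecidable for every admissible solver;
- ii) small examples in which the lower bound fails to converge even in the limit, under every admissible solver for Algorithm 2, and under one admissible solver for Algorithms 2a and 3; and
- iii) a modified cut generation under which all three algorithms converge finitely, almost surely in the sampling cases.

Section 2 recalls the algorithms. Section 3 encodes a counter machine in a convex recurrence, and Section 4 shows that Algorithm 2 executes this recurrence. Section 5 contains the small examples, and Section 6 gives the modification.

## 2 Preliminaries

### 2.1 The weight update

All arithmetic is exact. We call a solver *admissible* if it meets the following two requirements of [7].

**Assumption 1** *The solver is deterministic: the optimal basis it returns, and any further pivots it makes, depend only on the data of the linear program.*

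**Assumption 2** *Among the solutions that minimize the weighted objective, the solver returns one that minimizes the second objective if $\lambda>0$, and one that minimizes the first objective if $\lambda=0$.*

Thus a solution returned at $\lambda>0$ is also optimal at all slightly smaller weights.

The weights at which a given basis is optimal form a closed interval. The *step* of a linear program at $\lambda>0$ is computed by pivoting, if necessary, to a basis that is optimal at $\lambda$ and at slightly smaller weights. The step goes to the least weight in $[0,1]$ at which that basis is optimal. We use the following consequence several times.

**Observation 1** *Suppose that one nondegenerate vertex is the unique optimum at every weight in $(\lambda^-,\lambda^+)$, and that either $\lambda^-=0$ or the vertex is not optimal below $\lambda^-$. Then at $\lambda^+$ every admissible solver returns this vertex, and the step goes to $\lambda^-$.*

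### 2.2 Saddle cuts

Let $V_2(x,\lambda)$ be the optimal weighted second-stage cost in (1), which is assumed finite on $X\times[0,1]$. An optimal extreme point $\pi$ of the dual subproblem at $(\hat x,\lambda_k)$ gives the affine function $\alpha_k+\beta_k^\top x=\pi^\top(g-Tx)$. The master problem after $K$ cuts is:

$$
\begin{aligned}
V_1^K(\lambda)=\min_{x\in X,\,\mu,\,\varphi}\quad & \lambda c_1^\top x+(1-\lambda)c_2^\top x+\lambda\mu+\varphi\\
\text{s.t.}\quad & \lambda_k\mu+\varphi\ge\alpha_k+\beta_k^\top x,\quad k=1,\dots,K\\
& -L\le\mu\le L,\quad \varphi\ge -M.
\end{aligned}\tag{2}
$$

We call $L$ and $M$ *valid* if, for all $x\in X$, the function $V_2(x,\cdot)$ is $L$-Lipschitz and $V_2(x,0)\ge-M$. Valid constants ensure that $V_1^K\le V_1$.

Algorithm 2 of [7] begins with no cuts and performs a sequence of *sweeps*. A sweep starts at $\lambda=1$ and repeats the following *iteration* until $\lambda=0$.

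1. Solve the master at $\lambda$. Add a cut at the resulting $x$ and weight $\lambda$.
2. Solve the master again at $\lambda$, obtaining $\hat x$ and a step to $\lambda_m$.
3. Solve the subproblem at $(\hat x,\lambda)$, obtaining a step to $\lambda_s$.
4. Set $\lambda\leftarrow\max\{\lambda_m,\lambda_s\}$. Add a second cut at $\hat x$ and the new weight.
5. Delete cuts that are convex combinations of other cuts.

Convergence is measured by two bounds [7, Sect. 3.1]. Up to a common constant, the lower bound is the integral of $V_1^K$. For the upper bound, one runs the bi-objective simplex method on the master, completes each solution with an optimal $y$, and integrates the least weighted cost of these solutions. The algorithm has *converged* if the bounds agree, which requires $V_1^K=V_1$ on $[0,1]$. It *terminates* if it has converged at the end of a sweep.

Algorithm 2a differs only in choosing $\lambda_m$ or $\lambda_s$ at random in the fourth operation.

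Algorithm 3 applies to multistage problems with finitely supported, stagewise independent noise. It keeps an approximation of the form (2) at each stage but the last. An iteration samples a forward pass $\hat x_1,\hat x_2,\dots$ at the current weight and adds cuts at these states. It then takes the step of a randomly chosen stage and adds second cuts, at the same states and the new weight.

## 3 Convex recurrences

A two-counter machine has instructions $1,\dots,Q$, where $Q\ge2$, and two nonnegative integer counters. Each instruction other than $Q$ does one of two things. It may increment a counter and jump. Alternatively, it may branch on whether a counter is zero, decrementing the counter if it is not. The machine *halts* when it reaches instruction $Q$, after which its configuration stays fixed. On input $\nu\in\mathbb N$, it starts at instruction 1 with counters $(\nu,0)$.

There is a two-counter machine for which the set of inputs leading to a halt is undecidable [11, Ch. 14]. We fix such a machine for the rest of the paper.

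We call a function *sublinear* if it is the maximum of finitely many rational linear functions. A map is sublinear if all its components are.

**Lemma 1** *There are $R>0$ and sublinear maps $\Psi,\Psi':\mathbb R^{20}\to\mathbb R^{20}$ with the following property. For every input $\nu$ there is a sequence $Y_0,Y_1,\dots$ in $[-R,R]^{20}$, with $Y_0$ rational and computable from $\nu$, such that:*

- *i) $Y_{n+1}=\Psi(Y_n)$ and $Y_n=\Psi'(Y_{n+1})$;*
- *ii) the first and last coordinates of $Y_n$ are zero; and*
- *iii) the third coordinate of $Y_n$ is 1 if the machine halts within $n$ steps, and is 0 otherwise.*

*Proof* Suppose that after $n$ steps the machine is at instruction $\ell$ with counters $c,c'$. Encode this as
$$S_n=(\ell,2^{-c},2^{-c'},\xi)\in\mathcal S=[1,Q]\times[0,1]^3,$$
where $\xi$ records the history and is initially zero. Each $S_n$ lies in one of the $4Q$ disjoint boxes $\{\ell\}\times I\times I'\times[0,1]$, where each of $I,I'$ is $\{1\}$ or $[0,1/2]$.

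On the $j$th box, a machine step translates the first coordinate and multiplies each of the next two by $1/2$, $1$, or $2$. Let it also replace $\xi$ by $(2j+\xi)/(8Q+1)$. This defines an invertible affine map $G_j$. If $S_n$ is in box $j$, then $S_{n+1}=G_j(S_n)$ lies in the sub-box of $\mathcal S$ on which $(8Q+1)\xi\in[2j,2j+1]$. These sub-boxes are also disjoint.

Affine functions $g_j$ on finitely many disjoint compact boxes extend to a difference of convex piecewise-linear functions. To see this, let $\delta_j$ be the $\ell_\infty$ distance to box $j$. For a large integer $C$, the function
$$\max_j\,(g_j-C\delta_j)=\max_j\Big(g_j+C\sum_{l\ne j}\delta_l\Big)-C\sum_l\delta_l$$
agrees with $g_j$ on box $j$. Apply this to the components of the maps $G_j$ and of their inverses. We obtain maps $G^\pm,H^\pm$ with rational convex piecewise-linear components such that
$$S_{n+1}=G^+(S_n)-G^-(S_n),\qquad S_n=H^+(S_{n+1})-H^-(S_{n+1}).$$

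For $S\in\mathbb R^4$ with first coordinate $\ell$, put
$$\Phi(S)=\big(0,\,1,\,\max\{0,\ell-Q+1\},\,G^+(S),\,G^-(S),\,H^+(S),\,H^-(S),\,0\big)\in\mathbb R^{20}.$$
Let $Y_n=\Phi(S_n)$, and let $R$ bound $\Phi$ on $\mathcal S$. Then ii) and iii) hold.

Finally, $S_{n+1}$ is a fixed linear function of $Y_n$, and $S_n$ is a fixed linear function of $Y_{n+1}$. Composing these functions with $\Phi$ gives two maps that satisfy i) and whose components are maxima of affine functions. Multiply every constant term by the second coordinate of $Y$, which equals 1 along the sequence. This makes both maps sublinear. □

The algorithm will store its last 40 weights in cyclic order. Given a sequence $w_1,w_2,\dots$, let $r^n\in\mathbb R^{40}$ contain $w_{n+1},\dots,w_{n+40}$, with $w_k$ in the position congruent to $k$ modulo 40. Thus $r^{n+1}$ arises from $r^n$ by overwriting the oldest entry. Write $r^{n+1/2}=(r^n+r^{n+1})/2$.

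Let $\tau\in\{1,2,\dots,\infty\}$ be the halting time on input $\nu$, and put $N=20(2\tau-1)$.

**Lemma 2** *There are fixed vectors $a_0,a_1,\dots,a_J\in\mathbb Q^{40}$ with the following property. From $\nu$ one can compute rationals $w_1,\dots,w_{40}$, with $w_1=1/8$ and $w_{40}=21/640$, such that the sequence continued by*
$$w_{n+41}=F(r^n),\qquad F(r)=\max_{1\le j\le J}a_j^\top r,\tag{3}$$
*is positive and strictly decreasing. Moreover, $a_0^\top r^n\le0$ for all $n\in\{0,\frac12,1,\dots\}$ with $n<N$. If $N<\infty$, then $a_0^\top r^N>w_{N+40}$.*

*Proof* Put $Z_{2n}=Y_n$ and $Z_{2n+1}=-Y_n$. Define the sublinear maps $\Theta_0(Z)=Z+\Psi(-Z)$ and $\Theta_1(Z)=\Psi'(Z)-Z$. Lemma 1 gives a second-order recurrence of the kind familiar from reversible computing:
$$Z_{k+2}=Z_k+\Theta_e(Z_{k+1}),\qquad e=k\bmod 2.$$
Let $R'$ bound the absolute values of the components of $\Theta_0$ and $\Theta_1$ on $[-R,R]^{20}$. Fix a rational $\varepsilon>0$ with $\varepsilon R\le1/4$ and $\varepsilon R'\le1/16$.

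Let $b=(40,39,\dots,21)$, and let $w$ be the concatenation of the blocks
$$U_k=2^{-k}(b+\varepsilon Z_k),\qquad k=0,1,\dots.$$
Every entry of block $k$ is positive and exceeds the next term of $w$ by at least $2^{-k-1}$. Dividing $w$ by 320 gives the required values of $w_1$ and $w_{40}$. All other claims are invariant under this scaling, so we omit it below.

For $v\in\mathbb R^{20}$, define the linear expressions
$$Dv=v-\frac{v_1}{40}\,b,\qquad \Gamma(v)=\frac{v_{20}}{21}-\frac{v_1}{40}.$$
By Lemma 1 ii), $DU_k=2^{-k}\varepsilon Z_k$ and $\Gamma(U_k)=0$. Hence
$$U_{k+2}=\tfrac14U_k+\tfrac12\Theta_e(DU_{k+1}),\qquad e=k\bmod 2.\tag{4}$$

Split $r\in\mathbb R^{40}$ into halves $r_{(0)}$ and $r_{(1)}$. At an integer or half-integer time, each half is either a complete block or is *mixed*, meaning that it is part of the way from some $U_k$ to $U_{k+2}$. A mixed half $v$ satisfies
$$2^kv_1/40\in\{\tfrac58,\tfrac14\},\qquad 2^kv_{20}/21\in\{1,\tfrac58\},$$
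and these two numbers are not both $5/8$. Therefore $\Gamma(v)\ge\frac38 2^{-k}$, and so $\|v\|_\infty\le107\,\Gamma(v)$. It follows that any sublinear function is bounded above, on all mixed halves and for all inputs, by a fixed multiple of $\Gamma$.

For $e\in\{0,1\}$ and $1\le i\le20$, define
$$f_{e,i}(r)=\tfrac14 r_{(e),i}+\Big[\tfrac12\Theta_{e,i}(Dr_{(1-e)})-C\,\Gamma(r_{(1-e)})\Big].$$
Choose the integer $C$ so that the bracket is nonpositive whenever $r_{(1-e)}$ is mixed. The function $F=\max_{e,i}f_{e,i}$ is sublinear, which defines $a_1,\dots,a_J$.

To verify (3), suppose that the oldest entry of $r^n$ is $U_{k,i}$. It lies in half $e=k\bmod2$, and the other half is $U_{k+1}$. By (4),
$$f_{e,i}(r^n)=U_{k+2,i}=w_{n+41}\ge\tfrac14U_{k,i}-2^{-k-5}.$$
Every complete half of $r^n$ is $U_k$ or $U_{k+1}$, so every bracket is at most $2^{-k-5}$. Each of the other 39 functions is therefore at most
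$$\tfrac14\big(U_{k,i}-2^{-k-1}\big)+2^{-k-5}<\tfrac14U_{k,i}-2^{-k-5}.$$
This proves (3).

Lastly, define $a_0$ by
$$a_0^\top r=\frac{40}{\varepsilon}(Dr_{(0)})_3-C'\,\Gamma(r_{(0)}),$$
with the integer $C'$ large enough that this is nonpositive when $r_{(0)}$ is mixed. If $r_{(0)}=U_{2l}$, the value is $40\cdot2^{-2l}$ times the third coordinate of $Y_l$, which is zero for $l<\tau$. The block $U_{2\tau}$ first becomes complete at time $N$. At that time, $a_0^\top r^N=40\cdot2^{-2\tau}>21\cdot2^{-2\tau}=w_{N+40}$. □

## 4 Bi-objective Benders decomposition

### 4.1 The linear program

Throughout this section we measure weights by $\sigma=2\lambda-1$, so that a sweep runs from $\sigma=1$ to $\sigma=-1$. A cost that is affine in $\sigma$ specifies the two objectives by its values at $\pm1$. We write $[p]=\lceil p/2\rceil$ and call the indices $2i-1$ and $2i$ a *pair*.

The first-stage decision is $x=(u,z,s,q)$. The vector $u\in\mathbb R^{80}$ selects the entry of the recurrence to overwrite, and the reduced costs of $z=(z_0,\dots,z_J)$ evaluate the recurrence. The variables $s\in\mathbb R$ and $q\in\mathbb R^{40}$ load its initial values. Define
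$$|z|=\sum_{j=0}^Jz_j,\qquad P(u)=\sum_{p=1}^{80}p\,(u_p-2),\qquad h(x)=2+\tfrac12|z|+160s,\qquad \zeta_i(z)=40\eta\sum_{j=0}^Ja_{j,i}z_j.$$
Here $\eta\in(0,1/8]$ is a fixed rational, small enough that $|\zeta_i(z)|\le|z|/8$ for all $z\ge0$. Put $\delta=1/25600$ and
$$\kappa_1=-\frac{\delta}{1-w_1},\qquad\kappa_{40}=\frac{\delta}{1-w_{40}},\qquad\kappa_2=\dots=\kappa_{39}=0.$$

The first-stage problem is:

$$
\begin{aligned}
\min_{u,z,s,q\ge0}\quad & \eta\sigma|z|+(\tfrac12-\sigma)s+\sum_{i=1}^{40}(w_i-\sigma)q_i+V_2(x,\lambda)\\
\text{s.t.}\quad & \sum_{p=1}^{80}u_p=160,\quad |z|\le1,\quad s\le1\\
& q_i\le1-\kappa_iP(u),\quad i=1,\dots,40,
\end{aligned}\tag{5}
$$

and the subproblem is:

$$
\begin{aligned}
V_2(x,\lambda)=\min_{y,y',y''\ge0}\quad & \lambda y'+(1-\lambda)y''\\
\text{s.t.}\quad & y_{[p]}\ge u_p,\quad p=1,\dots,80\\
& y'\ge y_i-\zeta_i(z),\quad y''\ge y_i+\zeta_i(z),\quad i=1,\dots,40\\
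& y'\ge h(x),\quad y''\ge h(x).
\end{aligned}\tag{6}
$$

The first-stage region is a nonempty polytope, and (6) always has a finite optimum. Only the costs of $q_2,\dots,q_{39}$ depend on $\nu$.

The function $V_2(x,\cdot)$ is affine, is at least 2, and has slope at most $1/4$ in absolute value. We take $L=2$ and any $M>0$, which are valid. Any other prescribed $L>0$ is handled by multiplying both objectives by $L/2$.

In the master, substitute $\rho=\mu/2\in[-1,1]$ and $\theta=\varphi+\rho$, so that $\lambda\mu+\varphi=\theta+\sigma\rho$. Two kinds of cut will occur. At weight $w$, they are:

$$
\begin{aligned}
\theta+w\rho&\ge u_p-w\,\zeta_{[p]}(z) &&\text{(the $p$-cut)},\\
\theta+w\rho&\ge h(x) &&\text{(the $h$-cut)}.
\end{aligned}
$$

**Lemma 3** *Consider subproblem (6) at a feasible $x$ and any weight.*

- *i) Suppose that $z=0$, $s=0$, $\max_pu_p>2$, and all maximizing indices belong to one pair. Then the cut is a $p$-cut for a maximizing index $p$.*
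- *ii) If $h(x)>\max_pu_p+1/8$, then the cut is an $h$-cut.*

*In both cases the step of the subproblem goes to $\sigma=-1$.*

*Proof* Giving each variable its least feasible value is optimal at every weight. We apply complementary slackness to this solution.

In case i), let $i$ be the maximizing pair. The constraints $y'\ge y_i-\zeta_i$ and $y''\ge y_i+\zeta_i$ have multipliers $\lambda$ and $1-\lambda$. The multipliers of $y_i\ge u_p$, for maximizing $p$, sum to one, and all other multipliers vanish. An extreme point puts the whole unit on one $p$, which gives the $p$-cut.

In case ii), the last two constraints have multipliers $\lambda$ and $1-\lambda$, and all other multipliers vanish. This gives the $h$-cut.

In either case there are at most two families of optimal extreme points. Each is affine in $\lambda$ and dual feasible on all of $[0,1]$. If a basis is optimal on an interval, then its dual solution is affine in $\lambda$ and so coincides with one of these families. The basis is therefore optimal down to $\lambda=0$. □

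The coefficients of $u$ and $s$ show that a $p$-cut can be a convex combination only of $p$-cuts, and an $h$-cut only of $h$-cuts. Hence the algorithm never deletes the $p$-cut of least weight, or an $h$-cut at $\pm1$.

We can eliminate $q$ from the master. Since $|P(u)|\le12800$, the upper bounds on $q$ are positive. Thus $q_i$ is at its upper bound if $\sigma>w_i$, and is zero if $\sigma<w_i$. The master's objective becomes
$$\theta+\sigma\rho+t(\sigma)P(u)+\eta\sigma|z|+(\tfrac12-\sigma)s-\sum_{i=1}^{40}(\sigma-w_i)^+,\tag{7}$$
where
$$t(\sigma)=\delta\left(\frac{(\sigma-w_{40})^+}{1-w_{40}}-\frac{(\sigma-w_1)^+}{1-w_1}\right).$$
The function $t$ is zero for $\sigma\le w_{40}$ and positive on $(w_{40},1)$. It satisfies $0\le t(\sigma)\le\delta(1-|\sigma|)$ on $[-1,1]$.

### 4.2 The first sweep

We first show that the algorithm, starting with no cuts, loads the initial values of the recurrence.

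**Lemma 4** *Let Assumptions 1 and 2 hold. The first 81 cuts of Algorithm 2 are the $h$-cut at 1, followed by the $p$-cut at $w_{[p]}$ for $p=1,\dots,80$.*

*Proof* The first master has no cuts, and $s$ has negative cost at $\sigma=1$. Hence $s=1$ and $h(x)\ge162$, so Lemma 3 ii) gives the $h$-cut.

Put $w_0=1$. Suppose that the cuts for $p=1,\dots,k$ have also been added, where $0\le k\le78$. The current weight is $w_i$, with $i=\lceil k/2\rceil$. Fix $\sigma\in(w_{i+1},w_i)$.

Multiply the $p$-cut by $\gamma_p=t(\sigma)(k+1-p)>0$, and the $h$-cut by $\gamma_h=1-\sum_p\gamma_p$. We have $\sum_p\gamma_p\le3081\delta<1/8$. Adding these inequalities and using $\sum_pu_p=160$ shows that (7) is at least
$$\text{const}+(\sigma-\bar\sigma)\rho+t(\sigma)\sum_{p>k+1}(p-k-1)u_p+\tfrac14|z|+s,$$
where $\bar\sigma=\gamma_h+\sum_p\gamma_pw_{[p]}>\sigma$. When $z=0$ and $s=0$, equality holds exactly when all $k+1$ cuts are tight. The unique optimum therefore has
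$$\rho=\theta=1,\quad z=0,\quad s=0,\quad u_p=1+w_{[p]}<2\ \ (p\le k),\quad u_p=0\ \ (p>k+1).$$
The remaining coordinate $u_{k+1}$ exceeds 2.

This vertex is nondegenerate. The 82 variables $(u,\theta,\rho)$ are determined by $k+1$ cuts, $79-k$ bounds on $u$, one equation, and one bound on $\rho$. Each other variable has exactly one tight constraint, and $\varphi=0>-M$. The vertex is not optimal below $w_{i+1}$, because $q_{i+1}>0$ then has positive cost.

By Observation 1, the solver returns this vertex at $w_i$, and the master's step goes to $w_{i+1}$. By Lemma 3 i), the next cut is a $(k+1)$-cut, and the subproblem does not shorten the step. If $k$ is odd, this is the first cut of an iteration and has weight $w_i$. If $k$ is even, it is a second cut and has weight $w_{i+1}$. In both cases its weight is $w_{[k+1]}$.

It remains to treat $k=79$. The next cut is a first cut at weight $w_{40}$, where $t=0$. The $h$-cut bounds (7) below by $2+(w_{40}-1)\rho+|z|/2+160s$. The point displayed above attains the minimum of this bound. Hence every optimum has $\rho=\theta=1$, $z=0$, and $s=0$. The other cuts then force $u_p<2$ for $p\le79$. Thus $u_{80}>2$, and Lemma 3 i) gives the last cut. □

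After loading, the master evaluates the recurrence.

**Lemma 5** *Let Assumptions 1 and 2 hold. Suppose that the cuts in the master are the $h$-cut at 1 and, for each $p$, one or more $p$-cuts at distinct weights in $(0,1/8]$. Let $\sigma_p$ be the least weight of a $p$-cut, let $\bar\sigma$ be the mean of the $\sigma_p$, and put $r_i=(\sigma_{2i-1}+\sigma_{2i})/2$. Suppose that the current weight is $\hat\sigma=\min_p\sigma_p\le w_{40}$.*

- *i) If $\max_{0\le j\le J}a_j^\top r<\hat\sigma$, the solver returns $z=0$, $s=0$, and $u_p=2+\sigma_p-\bar\sigma$. If this maximum is also positive, the step goes to it.*
- *ii) If $F(r)<\hat\sigma<a_0^\top r$, the solver returns a point with $h(x)>\max_pu_p+1/8$, and the step goes to $-1$.*

*Proof* Let $\sigma<\hat\sigma$, so that $q=0$ and $t(\sigma)=0$. Averaging the 80 cuts of least weight shows that (7) is at least
$$2+(\sigma-\bar\sigma)\rho+\eta\sum_{j=0}^J(\sigma-a_j^\top r)z_j+(\tfrac12-\sigma)s.\tag{8}$$
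Equality holds exactly when those 80 cuts are tight. To minimize (8) we must take $\rho=1$ and $s=0$.

For these values and any feasible $z$, tightness means that
$$u_p=\theta+\sigma_p\big(1+\zeta_{[p]}(z)\big),\qquad p=1,\dots,80.$$
Together with $\sum_pu_p=160$, these equations determine $u$ and $\theta$. The last term lies in $(0,1/4)$, so $\theta\in(7/4,2)$ and $u_p\in(7/4,9/4)$. The remaining $p$-cuts are strictly slack because $1+\zeta_{[p]}(z)>0$. The $h$-cut is strictly slack because $\theta+1>5/2\ge h(x)$. Also, $\varphi=\theta-1>0$.

The master therefore reduces to minimizing $\sum_j(\sigma-a_j^\top r)z_j$ over the simplex $\{z\ge0:|z|\le1\}$. Counting tight constraints shows that every vertex of this simplex gives a nondegenerate vertex of the master.

In case i), $z=0$ is the unique optimum for $\sigma>\max_ja_j^\top r$, and it is not optimal for smaller $\sigma$. In case ii), the vertex with $z_0=1$ is the unique optimum for every $\sigma<\hat\sigma$. At that vertex, $h(x)=5/2>9/4+1/8$. Observation 1 completes the proof. □

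### 4.3 Bounds

One further cut is enough to close the gap between the bounds. Define
$$v(\sigma)=2-\sum_{i=1}^{40}(\sigma-w_i)^+.$$

**Lemma 6** *The optimal value of (5) is $v(\sigma)$. Moreover, let Assumptions 1 and 2 hold, and suppose that the master contains the $h$-cuts at $1$ and $-1$ and, for each $p$, a $p$-cut with weight in $(0,1/8]$. Then the algorithm has converged.*

*Proof* Take $u=(2,\dots,2)$, $z=0$, $s=0$, and the best $q$. This shows that the optimal value of (5) is at most $v(\sigma)$.

Now consider any feasible point of a master with the stated cuts. Let $p$ maximize $u_p$, and let $\sigma_p\in(0,1/8]$ be the weight of a $p$-cut. Put $\Delta=u_p-2\ge0$ and $\chi=(1-|\sigma|)/2$.

The affine function $A(\sigma)=\theta+\sigma\rho-h(x)$ is nonnegative at $\pm1$. Hence $A(\sigma)\ge\chi\max\{A(1),A(-1)\}\ge\chi A(\sigma_p)$. Using the $p$-cut and $\chi\le1/2$, we obtain
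$$\theta+\sigma\rho\ge(1-\chi)h(x)+\chi\big(u_p-\sigma_p\zeta_{[p]}(z)\big)\ge2+\chi\Delta+\big(\tfrac14-\tfrac1{128}\big)|z|+80s.$$
Furthermore, $P(u)=-\sum_l(80-l)(u_l-2)\ge-3160\Delta$ and $t(\sigma)\le2\delta\chi$. Thus $t(\sigma)P(u)\ge-\chi\Delta/4$, and (7) is at least
$$v(\sigma)+\tfrac34\chi\Delta+\tfrac1{16}|z|+s.\tag{9}$$

All these cuts are valid, because they come from the dual feasible solutions in Lemma 3. Hence the master and (5) both have optimal value $v$.

By (9), at each weight in $(-1,1)$ every master optimum has $u=(2,\dots,2)$, $z=0$, and $s=0$, and so is optimal for (5). Its completion has $y'=y''=2$. The bi-objective simplex method on the master therefore finds, for each linear piece of $v$, a solution whose true cost is that piece. The upper bound equals the lower bound. □

### 4.4 Convergence

**Theorem 1** *Run Algorithm 2 of [7] on (5)–(6) with $L=2$, any $M>0$, and any admissible solver.*

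- *i) If the machine halts on input $\nu$ after $\tau$ steps, then the algorithm terminates after one sweep of exactly $40\tau+21$ iterations.*
- *ii) Otherwise, the first sweep never ends, and $V_1(\lambda)-V_1^K(\lambda)\ge1-2\lambda$ for every $K$ and every $\lambda\in[0,1/2]$.*

The proof tracks the weights of the newest cuts. Each entry of $r^n$ is stored twice, once for each member of a pair, because the algorithm adds two cuts at each new weight. The solver may choose which member is overwritten first, but its choice does not affect the weights.

*Proof* We claim that the following holds for every integer $n$ with $0\le n\le N$. The algorithm performs an iteration that starts at weight $w_{n+40}$. After the first cut of that iteration, the master is as in Lemma 5, with $\sigma_{2i-1}=\sigma_{2i}=r^n_i$ for all $i$. Lemma 4 gives the case $n=0$.

Assume the claim for some $n<N$. By Lemma 2,
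$$a_0^\top r^n\le0<F(r^n)=w_{n+41}<w_{n+40}.$$
By Lemma 5 i), the master's step goes to $w_{n+41}$. The returned $u$ has maximum greater than 2, attained exactly on the pair that stores $w_{n+1}$. By Lemma 3 i), the new weight is $w_{n+41}$, and the second cut is a $p$-cut for one member of that pair.

The vector $r$ of Lemma 5 is now $r^{n+1/2}$. We have $a_0^\top r^{n+1/2}\le0$, and convexity gives
$$F(r^{n+1/2})\le\tfrac12(w_{n+41}+w_{n+42})<w_{n+41}.$$
Thus Lemma 5 i) applies to the first solve of the next iteration. The other member of the pair is now the unique maximizer of $u$, so it receives a cut at $w_{n+41}$. This proves the claim for $n+1$.

Suppose that $N<\infty$. By Lemma 2, case ii) of Lemma 5 applies at $n=N$. By that case and Lemma 3 ii), both steps go to $\sigma=-1$, and the second cut is the $h$-cut at $-1$. The sweep ends, and the algorithm has converged by Lemma 6. Its iterations started at $w_0,\dots,w_{N+40}$, so there were $N+41=40\tau+21$ of them.

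Suppose that $N=\infty$. Then every visited weight has $\sigma>0$. The point with $u=(2,\dots,2)$, $z=0$, $s=0$, $q=0$, $\theta=2$, and $\rho=1$ is feasible in every master. Its objective value is $2+\sigma$, whereas $v(\sigma)=2$ for $\sigma\le0$. □

**Corollary 1** *Fix any admissible solver. For the problems (5)–(6), with the constants of Theorem 1, it is undecidable whether Algorithm 2 terminates. It is also undecidable whether $V_1^K$ tends to $V_1$. No computable function of the encoding length bounds the number of iterations on the terminating instances.*

*Proof* The instance is computable from $\nu$, so by Theorem 1 either decision procedure would decide halting. A computable bound would also decide halting, since we could run the machine for that many steps. □

The problems themselves are easy. Their size is fixed, and Lemma 6 gives their Pareto frontiers explicitly, each with 41 extreme points.

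## 5 Examples

### 5.1 Two variables

Nontermination alone needs only a very small problem. Consider:

$$
\begin{aligned}
\min\quad & f_1=x_1,\qquad f_2=-2x_1+y^+\\
\text{s.t.}\quad & y^+=x_1,\quad 0\le x_1\le1,\quad y^+\ge0,
\end{aligned}\tag{10}
$$

with $y^+$ in the second stage. Here $V_1(\lambda)=\min\{0,2\lambda-1\}$, and the constants are valid if $L\ge1$ and $M\ge0$. The subproblem has a single basis, and the cut at $\lambda_k$ is $\lambda_k\mu+\varphi\ge(1-\lambda_k)x_1$.

Suppose that $M>L$ and that the newest cut has weight $\lambda_k>1/2$. The master returns $x_1=0$ and $\mu=L$. The reduced cost of $x_1$ at weight $\lambda$ is $3\lambda-2+(1-\lambda_k)$, so the step goes to $(1+\lambda_k)/3$. The algorithm visits the weights
$$1,\ \tfrac23,\ \tfrac59,\ \tfrac{14}{27},\ \dots,$$
which decrease to $1/2$ without reaching it.

This locates the gap in the proof of Theorem 2 of [7]. That proof deduces, from the deletion of redundant cuts, that the master has finitely many bases. Deletion does bound the number of cuts present at any one time. However, the coefficients of those cuts can run through an infinite set.

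### 5.2 The sampling algorithms

Random steps allow a sweep to end, but they need not produce convergence. Consider:

$$
\begin{aligned}
\min\quad & f_1=x_1+7x_2+y^-,\qquad f_2=-2x_1-3x_2+y^+\\
\text{s.t.}\quad & y^+-y^-=x_1-x_2,\quad x_1+x_2\le1,\quad x_1,x_2,y^+,y^-\ge0,
\end{aligned}\tag{11}
$$

with $y^\pm$ in the second stage. This is a deterministic two-stage problem with complete recourse and a compact first stage, so it satisfies all the model assumptions of [7]. Its frontier has extreme points $(0,0)$, $(1,-1)$, $(4,-5/2)$, and $(8,-3)$. Again, $L\ge1$ and $M\ge0$ are valid.

When $x_1=x_2$, the bases $\{y^+\}$ and $\{y^-\}$ give the same primal solution, and both are optimal at every weight. The *cheaper-variable rule* returns $\{y^+\}$ if $1-\lambda\le\lambda$, and $\{y^-\}$ otherwise. This rule is consistent with Assumptions 1 and 2.

**Theorem 2** *Let $L\ge1$ and $M\ge0$. Consider either:*

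- *i) Algorithm 2 on (10), with any admissible solver; or*
- *ii) Algorithm 2a or 3 on (11), with any admissible solver that uses the cheaper-variable rule.*

*Then, for every outcome of the random choices, every trial solution is $x=0$, and $V_1(1/3)-V_1^K(1/3)\ge1/3$ for all $K$.*

*Proof* In case i), read $x_2=0$ throughout. We show by induction that every visited weight lies in $\{0\}\cup(1/2,1]$, that every trial solution is $x=0$, and that every cut is either $\varphi\ge0$ or
$$\lambda_k\mu+\varphi\ge(1-\lambda_k)(x_1-x_2),\qquad\lambda_k>1/2.\tag{12}$$

The first master returns $x=0$, since the first-stage costs are positive at $\lambda=1$. Every later master solve takes place at a weight $\lambda>1/2$ for which (12) has already been added. Its objective is therefore at least
$$(2\lambda-1)x_1+(11\lambda-4)x_2.$$
The point $x=0$, $\mu=\varphi=0$ is feasible, so every optimum has $x=0$.

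No feasible point with $x=0$ is optimal at weight $1/2$. Indeed, let $\beta=\max_k(1-\lambda_k)<1/2$, with the maximum taken over the cuts (12). Raising $x_1$ to 1 and increasing $\varphi$ by $\beta$ preserves feasibility. It changes the objective at weight $1/2$ by $\beta-1/2<0$. Hence the master's step goes to a weight above $1/2$. The subproblem's step goes to 0, because its basis is optimal at every weight.

At $x=0$ and a weight above $1/2$, the solver returns $\{y^+\}$, which gives (12). In case i) the algorithm always takes the master's step, so it never reaches weight 0. In case ii) the solver returns $\{y^-\}$ at weight 0, which gives $\varphi\ge0$. This completes the induction.

Finally, the point $x=(1,0)$, $\mu=1$, $\varphi=0$ satisfies all these cuts. Thus $V_1^K(1/3)\le-2/3$, whereas $V_1(1/3)=-1/3$ in both problems. □

Theorems 2, 3, and 4 of [7] are therefore false as stated. Adding a forward pass at $\lambda=0$ does not help in (11): it returns $x=(0,1)$ and reproduces the cut $\varphi\ge0$.

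## 6 A convergent modification

In all the examples above, a single subproblem basis generates infinitely many different cuts. We can prevent this by using the whole weight interval of the basis at once. The idea is close to the use of the bi-objective subproblem in [15] and of stored bases in [2]. The proof adapts the argument of Philpott and Guan [14].

Whenever one of the algorithms would compute a cut at $(\hat x_t,\lambda)$ with $\lambda>0$, proceed as follows instead.

1. For each next-stage outcome, pivot to a basis that is optimal at $\lambda$ and at slightly smaller weights.
2. Let $[\lambda^-,\lambda^+]\subseteq[0,1]$ be the interval on which all these bases are optimal.
3. Add the two cuts that these same bases give at $\lambda^-$ and $\lambda^+$, unless they are already present.

Skip the cut computation when the current weight is zero, and never delete cuts.

**Theorem 3** *Let Assumptions 1 and 2 hold. Suppose that the noise is finitely supported and stagewise independent, that the constants at every stage are valid, and that every stage problem encountered has a finite optimum. Run the modified Algorithm 2, 2a, or 3, making any random choices independently and with fixed positive probabilities. Then, almost surely, $V_1^K=V_1$ on $[0,1]$ for some finite $K$. The policies at finitely many weights then give all extreme points of the frontier.*

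*Proof* The interval $[\lambda^-,\lambda^+]$ and its two cuts depend only on the bases, and not otherwise on $\hat x_t$ or $\lambda$. Fixed stage-$(t+1)$ programs can therefore generate only finitely many cuts. By backward induction, the cut lists stop changing after some $K$.

With the lists fixed, there are finitely many bases and hence finitely many possible steps. Every sweep is therefore finite. Let $1=\lambda_0>\dots>\lambda_n=0$ be the weights of a sweep of Algorithm 2. For the sampling algorithms, use instead the sweep that always takes the master's step. In each case $V_1^K$ is affine on every interval $[\lambda_{i+1},\lambda_i]$.

Fix $i<n$, and consider the policy returned at $\lambda_i$. For given cut lists, each sweep has a fixed positive probability of reaching $\lambda_i$ and sampling any given scenario there. There are only countably many possible lists. Hence, almost surely, every scenario is sampled at $\lambda_i$ after the lists stop changing.

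At each state of this policy, the two endpoint cuts are therefore already present. Their convex combinations imply the cut from the same bases at every $\lambda$ slightly below $\lambda_i$. By Assumption 2, the policy's solutions are also optimal at such weights. Write $V_t^K$ for the value of the approximate stage-$t$ problem and $c_t(\lambda,\omega_t)$ for its weighted cost vector. Then
$$V_t^K(\hat x_{t-1},\lambda,\omega_t)\ge c_t(\lambda,\omega_t)^\top\hat x_t+\mathbb E\big[V_{t+1}^K(\hat x_t,\lambda,\omega_{t+1})\big].$$

Let $C_i(\lambda)$ be the policy's expected weighted cost. Taking expectations and summing over the stages gives
$$V_1^K(\lambda)\ge C_i(\lambda)\ge V_1(\lambda)\ge V_1^K(\lambda)$$
for $\lambda$ slightly below $\lambda_i$. Both $C_i$ and $V_1^K$ are affine on $[\lambda_{i+1},\lambda_i]$, so they agree on that whole interval. Since $V_1$ lies between them, all three are equal there. These intervals cover $[0,1]$, so every linear piece of $V_1$ is attained by one of the $n$ policies. □

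## 7 Conclusion

Interleaving two finite linear programming methods can produce an algorithm that simulates arbitrary computation. For Algorithm 2 of [7], this happens on problems of fixed size with explicit Pareto frontiers. No decidable hypothesis can characterize the instances on which it converges, and no computable bound covers all of those instances. Generating cuts at the endpoints of basis intervals restores finite convergence.

Two questions remain open. Our undecidability result concerns Algorithm 2 only, and we do not know whether it extends to the sampling algorithms. Our counterexample for those algorithms uses a particular tie-breaking rule, and we do not know whether a single problem can defeat them for every admissible solver.
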